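\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vm}{V_{\operatorname{Max}}}
\newcommand{\vn}{V_{\operatorname{Min}}}
\newcommand{\emx}{E_{\operatorname{Max}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\wor}{\operatorname{wor}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\obj}{\operatorname{obj}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Strategy Improvement as the Simplex Algorithm\\ on Small Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maat proved that strategy improvement in a nondegenerate longest shortest path problem is the simplex algorithm on a suitable linear program. Even for parity games, that program takes exponentially many bits to write down. For every sink parity game with $n$ nodes and $d$ priorities, we construct a linear program of encoding length $n^{O(\log d)}$ on which the simplex algorithm reproduces exactly the runs of strategy improvement. The construction needs no nondegeneracy assumption, and it applies to every longest shortest path problem, with pseudo-polynomial encoding length. It uses auxiliary variables, which are given priority when pivoting. We prove that neither improvement is possible if bases must correspond one-to-one to strategies. Some degenerate games have no such linear program at all, and some nondegenerate parity games have none with fewer than $2^{\Omega(n)}$ bits.
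\end{abstract}

\section{Introduction}
Strategy improvement solves a game by exchanging one edge of a strategy at a time, and the simplex algorithm solves a linear program (LP) by exchanging one variable of a basis at a time. The analogy has shaped the worst-case analysis of pivot rules. Superpolynomial lower bounds for randomized rules \cite{FHZ}, for Cunningham's rule \cite{AF} and for Zadeh's rule \cite{DFH} all grew out of parity games, which were translated into LPs one family at a time.

Maat \cite{Maat} replaced these translations by a general theorem. To each nondegenerate longest shortest path problem (LSP) he assigns an LP whose feasible bases are the admissible strategies and whose improving variables are the improving edges. This covers sink parity games with distinct priorities, and it has since been applied to a whole class of pivot rules \cite{DLMM}.

The theorem has two limitations, both discussed in \cite{Maat}. The first is size. An edge of weight $w$ produces a coefficient $t^{-w}$, and a priority $p$ stands for a weight $(-n)^p$. The coefficients are therefore doubly exponential, and a long run in the game need not be long compared with the encoding length of the LP. The second is the nondegeneracy assumption. One can enforce it by perturbing the game, but this creates improving edges that the original game does not have.

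\paragraph{Contributions.} Our main result, Theorem~\ref{thm:main}, lowers the encoding length for sink parity games from exponential to quasi-polynomial. The length is polynomial if there are $O(\log n)$ priorities. The theorem also removes the nondegeneracy assumption for all LSPs: a tie in the game becomes a reduced cost of exactly zero. For an LSP with weights bounded by $W$, the encoding length is polynomial in $n$ and $W$.

Besides one variable for each Maximizer edge, our LP has auxiliary variables. The correspondence is with the simplex runs in which an edge variable enters only when no auxiliary variable is improving. This priority can be built into the LP. As a consequence, every improvement rule that chooses its edge in polynomial time from the current valuation is simulated by Dantzig's rule (Corollary~\ref{cor:dantzig}).

We then show that the one-to-one correspondence between bases and strategies has to be given up. There is an LSP on eight nodes for which no LP has the properties in Maat's theorem (Theorem~\ref{thm:ties}). There are also nondegenerate sink parity games for which every such LP has encoding length $\Omega(2^{n/10})$ (Theorem~\ref{thm:lower}). So the doubly exponential coefficients in \cite{Maat} are forced by the statement proved there, and auxiliary variables give a provable saving.

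\paragraph{Related work.} The closest result is \cite{Maat}, which builds on the reduction of Schewe \cite{Schewe}. The large coefficients can be handled symbolically \cite{ABGJ}, or generated by semidefinite constraints \cite{BLS}, but neither approach gives a small rational LP. Polynomial-time algorithms for parity and mean payoff games have recently been announced \cite{OpenAI,Comin}, and algorithms can be compiled into LPs whose optimum encodes their output \cite{ABTW,ZY}. Such LPs are not designed to reflect the improving edges of an arbitrary strategy, and we do not use these results. Simplex runs that evaluate circuits appear in \cite{APR,FS}, where they serve to prove hardness results for fixed pivot rules.

Our construction has several known ingredients. Monotone circuits were simulated by LPs in \cite{OP}, and Hrube\v{s} \cite{Hrubes} showed that LPs can handle negations at the price of a small margin. The quasi-polynomial bound comes from separating automata \cite{CJKLS,BC,JL,CDFJLP}. Koh and Loho \cite{KL} use the underlying universal trees to define a different strategy iteration algorithm, whereas we keep the classical valuation. For the lower bound, we use the planar description of LPs with two equations \cite{FGT}. The idea of forcing repeated squaring with sign conditions is due to Goodman, Pollack and Sturmfels \cite{GPS}; here the conditions must come from a game.

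\section{Preliminaries}
\paragraph{Linear programs} are written as $\max\{c^Tx: Ax=b,\ x\ge 0\}$, with rational data and $A$ of full row rank. The \emph{encoding length} is the number of bits of $(A,b,c)$. A basis $\B$ with basis matrix $B$ has objective value $\obj(\B)=c_B^TB^{-1}b$ and reduced costs $\rho^T=c^T-c_B^TB^{-1}A$. They satisfy
\begin{equation}\label{eq:rc}
c^Tx=\obj(\B)+\rho^Tx\qquad\text{whenever }Ax=b .
\end{equation}
A variable is \emph{improving} if its reduced cost is positive. The LP is \emph{nondegenerate} if all basic variables are positive in every feasible basis. In that case each simplex pivot strictly increases the objective.

\paragraph{Longest shortest path problems} \cite{BV} are played on a simple directed graph $G=(V,E)$ with $n$ nodes, where $V=\vm\cup\vn\cup\{\top\}$, and with weights $w:E\to\mathbb{Z}$. We let $W\ge1$ bound all $|w(e)|$. The sink $\top$ has no outgoing edge (we omit the customary loop), and every other node has at least one. Let $\emx$ be the set of edges leaving $\vm$. A \emph{strategy} is a set $\sigma\subseteq\emx$ with exactly one edge out of each node of $\vm$. The graph $G_\sigma$ consists of $\sigma$ and all Minimizer edges, and $\sigma$ is \emph{admissible} if all cycles of $G_\sigma$ have positive weight.

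As in \cite{Maat}, an LSP is required to have an admissible strategy, and also a Minimizer strategy against which all cycles are negative. Playing the latter against an admissible $\sigma$ shows that every node reaches $\top$ in $G_\sigma$. An LSP is \emph{nondegenerate} if no cycle has weight zero and no two internally disjoint paths with the same endpoints have equal weight.

\paragraph{Sink parity games} have priorities $\pi:E\to\{1,\dots,d\}$, where we take $d$ even. We treat them as LSPs with weights in $\mathbb{Z}^d$. The weight of $e$ is $(-1)^{\pi(e)}$ times the $\pi(e)$-th unit vector, and two vectors are compared in the highest coordinate in which they differ. This is equivalent to using the weights $(-t)^{\pi(e)}$ for large $t$. A superscript $(p)$ denotes the $p$-th coordinate. Priorities on nodes can be moved to their outgoing edges. From now on, a \emph{game} is an LSP or a sink parity game.

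\paragraph{Strategy improvement} \cite{BV,VJ} evaluates an admissible strategy by $\val_\sigma(v)$, the least weight of a $v,\top$-path in $G_\sigma$. For an edge $e=(v,v')$, put
\[
\gain_\sigma(e)=w(e)+\val_\sigma(v')-\val_\sigma(v).
\]
Edges of $\sigma$ have gain zero. Minimizer edges have nonnegative gain, and each Minimizer node has an outgoing edge of gain zero. The weight of a $v,v'$-walk equals $\val_\sigma(v)-\val_\sigma(v')$ plus the sum of its gains.

A Maximizer edge is \emph{improving} if its gain is positive, and \emph{worsening} if its gain is negative. Let $H(\sigma)\supseteq\sigma$ be the set of Maximizer edges that are not improving. A \emph{run} of strategy improvement repeatedly picks an improving edge $e$ and replaces $\sigma$ by $\sigma[e]$, the strategy that uses $e$ at its tail and agrees with $\sigma$ elsewhere. It stops when no edge is improving. The following fact is standard.

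\begin{lemma}\label{lem:switch}
Let $e$ be improving for an admissible $\sigma$, and let $e_0\in\sigma$ have the same tail $v$. Then $\sigma[e]$ is admissible, and $e_0$ is worsening for $\sigma[e]$.
\end{lemma}
\begin{proof}
On $G_{\sigma[e]}$ the function $\gain_\sigma$ is nonnegative, and it is positive on $e$. So cycles through $e$ are positive, and all other cycles lie in $G_\sigma$. Every $v,\top$-path starts with $e$, so $\val_{\sigma[e]}(v)>\val_\sigma(v)$. If $e_0$ were not worsening for $\sigma[e]$, then $\gain_{\sigma[e]}$ would be nonnegative on all of $G_\sigma$. This would give $\val_\sigma(v)\ge\val_{\sigma[e]}(v)$.
\end{proof}

\paragraph{Separating automata} are deterministic automata that read priorities and have a rejecting state. Put
\[
\Phi(n,d)=n\binom{\lceil\log_2 n\rceil+d/2+1}{d/2}.
\]
This number is $n^{O(\log d)}$, and it is polynomial in $n$ if $d=O(\log n)$.

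\begin{theorem}[{\cite{JL}, \cite[Thm.~2.2 and Sec.~4.1]{CDFJLP}}]\label{thm:sep}
In time polynomial in $\Phi(n,d)$ one can construct a deterministic automaton over $\{1,\dots,d\}$ with $O(\Phi(n,d))$ states and the following two properties.
\begin{enumerate}
\item It never enters the rejecting state on the priorities of an infinite walk in a graph with at most $n$ nodes in which the largest priority of every cycle is even.
\item It enters the rejecting state on every infinite word in which the largest priority occurring infinitely often is odd.
\end{enumerate}
\end{theorem}

\section{From games to small LPs}
We first compute the valuation with a Boolean circuit that uses negation in a restricted way, and then turn this circuit into an LP. Our circuits have one input for each $e\in\emx$. Each gate is a constant, a binary AND, a binary OR, or a NOT. We write $\one_H$ for the indicator vector of $H\subseteq\emx$.

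\begin{definition}\label{def:circuit}
A \emph{valuation circuit} for a game is a circuit with a set $M$ of \emph{marked} gates, such that NOT is only applied to marked gates, and such that for every admissible $\sigma$:
\begin{itemize}
\item each marked gate has the same value on the inputs $\one_\sigma$ and $\one_{H(\sigma)}$;
\item on these inputs, designated marked gates $\imp(e)$ and $\wor(e)$, all distinct, indicate whether $e\in\emx$ is improving and whether it is worsening for $\sigma$.
\end{itemize}
\end{definition}

A gate that is computed from marked gates alone inherits the first property, so it can be marked as well. Hence we may do arbitrary computations with marked gates. In particular, it suffices to produce marked gates that encode $\val_\sigma$.

We obtain those from finite games. Consider a game with $T$ positions, some of which are terminal and have a prescribed winner. If no terminal position is reached within $T$ moves, a prescribed player wins \emph{on time}. Each Maximizer move $\mu$ has a wire $\operatorname{open}(\mu)$ that permits it, and each Minimizer move has a wire $\operatorname{closed}(\mu)$ that forbids it. Let $\win_i(\xi)$ indicate that the Maximizer wins from position $\xi$ with $i$ moves left. This bit is constant if $i=0$ or $\xi$ is terminal. Otherwise, depending on the owner of $\xi$, it equals
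\begin{equation}\label{eq:backward}
\bigvee_{\mu:\xi\to\xi'}\bigl(\operatorname{open}(\mu)\wedge\win_{i-1}(\xi')\bigr)
\quad\text{or}\quad
\bigwedge_{\mu:\xi\to\xi'}\bigl(\operatorname{closed}(\mu)\vee\win_{i-1}(\xi')\bigr).
\end{equation}
This is a circuit without negations, of size polynomial in $T$.

\begin{lemma}\label{lem:lspcircuit}
For every LSP, a valuation circuit can be constructed in time polynomial in $n$ and $W$.
\end{lemma}
\begin{proof}
Let $R=nW$, so that $|\val_\sigma(v)|<R$. The positions are the pairs $(v,r)$ with $r$ an integer and $|r|\le R+W$. A position is terminal and won by the Maximizer if $r\le-R$, or if $v=\top$ and $r\le0$. It is terminal and won by the Minimizer if $r\ge R$, or if $v=\top$ and $r>0$. From any other position, the owner of $v$ picks an edge $e=(v,v')$ and moves to $(v',r-w(e))$. A Maximizer edge is open if its input is $1$, and no Minimizer edge is closed. The Minimizer wins on time.

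Let the input be $\one_\sigma$ or $\one_{H(\sigma)}$. We claim that the Maximizer wins from $(v,r)$ if and only if the \emph{margin} $\val_\sigma(v)-r$ is nonnegative. This is true for terminal positions, and a move along $e$ adds $\gain_\sigma(e)$ to the margin.

If the margin is nonnegative, it stays so when the Maximizer follows $\sigma$. No position repeats, since $G_\sigma$ has no closed walk of weight zero. So the play reaches a terminal position in time, and the Maximizer wins. If the margin is negative, the Minimizer uses edges of gain zero. Open Maximizer edges have gain at most zero, so the margin stays negative and the Minimizer wins.

We can therefore mark the gates $\win_T(v,r)$, and they encode $\val_\sigma$.
\end{proof}

For parity games we compute one coordinate at a time. The higher coordinates are then already marked, so we are allowed to negate them.

\begin{lemma}\label{lem:paritycircuit}
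For every sink parity game, a valuation circuit can be constructed in time polynomial in $\Phi(n,d)$.
\end{lemma}
\begin{proof}
For $p=d,d-1,\dots,1$ we construct marked gates that indicate whether $\val^{(p)}_\sigma(v)\ge r$, for all $v\in V$ and $|r|\le n$. As $|\val_\sigma^{(p)}(v)|<n$, these gates encode $\val_\sigma$. Suppose the coordinates above $p$ are done, and let the input be $\one_\sigma$ or $\one_{H(\sigma)}$. Call an edge \emph{tight} if its gain vanishes in all coordinates above $p$. Tightness and its negation can be computed from the marked gates.

The positions of the finite game are triples $(v,r,q)$, where $|r|\le n$ and $q$ is a state of the automaton of Theorem~\ref{thm:sep}. If $q$ is rejecting, the Minimizer has won. Otherwise, if $v=\top$, the game ends and the Maximizer wins exactly when $r\le 0$. In all other positions, the owner of $v$ picks an edge $e=(v,v')$ and the play moves to $v'$. The automaton reads $\pi(e)$, and $r$ is replaced by the point of $[-n,n]$ nearest to $r-w^{(p)}(e)$. A Maximizer edge is open if it is tight and its input is $1$. A Minimizer edge is closed if it is not tight. The Maximizer wins on time.

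Start at $(v,r,q_0)$, where $q_0$ is the initial state. All nonzero values $w^{(p)}(e)$ have the same sign, so the counter moves in one direction only and the truncation does not affect the final test. Thus a play that reaches $\top$ without rejection is won by the Maximizer if and only if
\begin{equation}\label{eq:test}
\val^{(p)}_\sigma(v)+\sum_{e\text{ played}}\gain^{(p)}_\sigma(e)\ \ge\ r .
\end{equation}

Suppose $\val^{(p)}_\sigma(v)\ge r$. The edges of $\sigma$ are open, and the Maximizer follows them. Every edge played is tight and has nonnegative gain, so the $p$-th coordinate of its gain is nonnegative. Hence \eqref{eq:test} holds. The play is a walk in $G_\sigma$, which extends to an infinite walk once we add a loop of priority $2$ at $\top$. Since $\sigma$ is admissible, the automaton does not reject. So the Maximizer wins.

Suppose $\val^{(p)}_\sigma(v)<r$. The Minimizer uses edges of gain zero. Every edge played is now tight and has gain at most zero, so \eqref{eq:test} fails. It remains to exclude a win on time. In that case some position would repeat, giving a closed walk of weight at most zero. The largest priority on this walk is odd. Repeating the walk forever produces a word that the automaton never rejects, contrary to Theorem~\ref{thm:sep}. So the Minimizer wins.

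We mark the gates $\win_T(v,r,q_0)$, which completes stage $p$. Each of the $d$ stages has size polynomial in $\Phi(n,d)$.
\end{proof}

We can now write down the LP. Fix a valuation circuit, and number its inputs and gates $1,\dots,N$ in topological order. Put
\[
\Gamma=2^{N+3},\qquad c_g=\Gamma^{N+1-g},\qquad K=c_0=\Gamma^{N+1}.
\]
There is a variable $z_g$ for each input or gate $g$, and $z_e$ denotes the variable of input $e$. For each $e\in\emx$ there are three more variables $x_e$, $y_e$ and $y'_e$. The LP is
\begin{equation}\label{eq:LP}
\begin{aligned}
\max\quad&\sum_{g\in M}c_gz_g+\sum_{e\in\emx}(y_e+y'_e)\\
\text{s.t.}\quad&\textstyle\sum_{e\text{ leaving }v}x_e=1&&v\in\vm\\
&z_g\le z_i,\quad z_g\le z_j&&g=\operatorname{AND}(i,j)\\
&z_g\le z_i+z_j&&g=\operatorname{OR}(i,j)\\
&z_g\le1-z_i&&g=\operatorname{NOT}(i)\\
&z_g\le0&&g\text{ the constant }0\\
&y_e\le z_{\imp(e)},\quad y_e\le1-z_{\imp(e)}+K(x_e-z_e)&&e\in\emx\\
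&y'_e\le z_{\wor(e)},\quad y'_e\le2(1-z_{\wor(e)})-x_e&&e\in\emx\\
&x\ge0,\quad 0\le z\le1,\quad y\ge-1,\quad y'\ge-1 .
\end{aligned}
\end{equation}
We bring it into standard form by shifting $y$ and $y'$ by $1$, and by adding a slack variable to each inequality other than the lower bounds in the last line. The $x_e$ are the \emph{edge variables}. All other variables, including the slacks, are \emph{auxiliary}, and we collect them in a vector $u$. The equations then read $A_1x+A_2u=b$. They have integer data and full row rank. We call the equations indexed by $\vm$ the \emph{node rows}. Because of these rows, every basis contains an edge variable out of each Maximizer node.

\paragraph{Intuition for the LP.} The vector $x$ is a mixed strategy. Optimizing over the auxiliary variables leaves a concave function of $x$. We want this function to be affine near each admissible strategy, with a slope that exhibits the improving edges. By concavity, $\sigma$ must then be a best mixed strategy among all those supported on $H(\sigma)$. This is why an arbitrary circuit for $\val_\sigma$ does not suffice, and why Definition~\ref{def:circuit} involves the second input $\one_{H(\sigma)}$. The variables $y_e$ and $y'_e$ create the slope. They are linear relaxations, in the style of \cite{McC}, of a bit multiplied by a real number.

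\paragraph{Proof of the correspondence.} For an admissible $\sigma$, let $\zeta^\sigma\in\{0,1\}^N$ list the values in the circuit on input $\one_{H(\sigma)}$. Define
\[
f(\sigma)=\sum_{g\in M}c_g\zeta_g^\sigma,\qquad
s^\sigma_e=\begin{cases}K&e\text{ is improving for }\sigma,\\-1&e\text{ is worsening for }\sigma,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:tangent}
Let $\sigma$ be admissible.
\begin{enumerate}
\item Every feasible point of \eqref{eq:LP} has objective value at most $f(\sigma)+(s^\sigma)^Tx$.
\item Let $x$ satisfy the node rows and $\|x-\one_\sigma\|_\infty\le1/K$, where negative entries are allowed. Then some $z,y,y'$ satisfy all constraints other than $x\ge0$ and give objective value $f(\sigma)+(s^\sigma)^Tx$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item 1.} Put $\varepsilon_g=z_g-\zeta^\sigma_g$, with positive part $\varepsilon_g^+$ and negative part $\varepsilon_g^-$. Let $U$ be the sum of $z_e$ over the improving edges. We claim that
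\begin{equation}\label{eq:prop}
\varepsilon_g^+\le2^g\Bigl(U+\sum_{i\in M,\ i<g}\varepsilon_i^-\Bigr)\qquad\text{for all }g .
\end{equation}
For an input $e$, we have $\varepsilon_e^+=z_e$ if $e$ is improving, and $\varepsilon^+_e=0$ otherwise. For a constant, $\varepsilon_g^+=0$. If $g=\operatorname{NOT}(i)$, then $i\in M$ and $\varepsilon_g^+\le\varepsilon_i^-$. If $g=\operatorname{AND}(i,j)$, then $\zeta_g^\sigma$ equals $\zeta_i^\sigma$ or $\zeta_j^\sigma$, so $\varepsilon_g\le\max(\varepsilon_i,\varepsilon_j)$. If $g=\operatorname{OR}(i,j)$, then either $\zeta^\sigma_g=1$ and $\varepsilon_g\le0$, or all three values are $0$ and $\varepsilon_g\le\varepsilon_i+\varepsilon_j$. For both binary gates we get $\varepsilon_g^+\le\varepsilon_i^++\varepsilon_j^+$, and \eqref{eq:prop} follows by induction.

The coefficients satisfy $c_g\ge4$, and $2^{N+1}\sum_{g>i}c_g\le c_i/2$ for all $i\ge0$. With all sums taken over marked gates, \eqref{eq:prop} gives
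\begin{align}
\sum_gc_g\varepsilon_g+2\sum_g|\varepsilon_g|
&\le2\sum_gc_g\varepsilon_g^+-\frac12\sum_ic_i\varepsilon_i^-\nonumber\\
&\le2^{N+1}U\sum_gc_g+\sum_i\varepsilon_i^-\Bigl(2^{N+1}\sum_{g>i}c_g-\frac{c_i}{2}\Bigr)\le KU.\label{eq:lex}
\end{align}
For $y_e$ and $y'_e$, use the first upper bound in \eqref{eq:LP} if the relevant bit of $\zeta^\sigma$ is $0$, and the second if it is $1$. This gives
\[
y_e\le K\zeta^\sigma_{\imp(e)}(x_e-z_e)+|\varepsilon_{\imp(e)}|,\qquad
y'_e\le-\zeta^\sigma_{\wor(e)}x_e+2|\varepsilon_{\wor(e)}| .
\]
The gates $\imp(e)$ and $\wor(e)$ are marked and distinct, so
\[
\sum_e(y_e+y_e')\le(s^\sigma)^Tx-KU+2\sum_{g\in M}|\varepsilon_g| .
\]
Adding \eqref{eq:lex} proves the bound.

\emph{Item 2.} Let $z$ list the values in the circuit on input $\one_\sigma$. This satisfies the gate constraints, and $z_g=\zeta_g^\sigma$ for $g\in M$ by Definition~\ref{def:circuit}. Put $y_e=Kx_e$ for improving $e$ and $y'_e=-x_e$ for worsening $e$, and let all other $y_e,y'_e$ be zero. We have $|x_e-z_e|\le1/K$ for every $e$, and $z_e=0$ if $e$ is improving or worsening. So the remaining constraints hold, and the objective value is as stated.
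\end{proof}

Call a feasible basis \emph{settled} if no auxiliary variable is improving. By \eqref{eq:rc}, a settled basis is optimal on the face where its nonbasic edge variables vanish. Since item~2 above allows steps in both directions, it determines the reduced costs exactly, even at degenerate vertices.

\begin{lemma}\label{lem:costs}
Let $\B$ be a settled basis of \eqref{eq:LP} whose basic solution has $x=\one_\sigma$, with $\sigma$ admissible. Then the reduced cost of each $x_e$ is $s_e^\sigma$.
\end{lemma}
\begin{proof}
Let $\rho$ be the vector of reduced costs of the edge variables. The variables of $\sigma$ are basic, so both $\rho$ and $s^\sigma$ vanish on $\sigma$. By Lemma~\ref{lem:tangent}(1), $\obj(\B)\le f(\sigma)$. Apply \eqref{eq:rc} to a point from Lemma~\ref{lem:tangent}(2). Its auxiliary variables are nonnegative and have nonpositive reduced costs, so
\[
f(\sigma)+(s^\sigma)^Tx\le\obj(\B)+\rho^Tx\le f(\sigma)+\rho^Tx .
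\]
Given $e\notin\sigma$, let $e_0\in\sigma$ have the same tail. The two choices $x=\one_\sigma\pm(\one_{\{e\}}-\one_{\{e_0\}})/K$ yield $\rho_e=s_e^\sigma$.
\end{proof}

A \emph{$\sigma$-basis} is a feasible basis whose edge variables are exactly those of $\sigma$. A simplex run is \emph{auxiliary-first} if edge variables enter only at settled bases. Apart from this, its pivots are arbitrary.

\begin{theorem}\label{thm:main}
For every LSP and every sink parity game, degenerate or not, there is an LP with one edge variable for each Maximizer edge and further auxiliary variables, such that the following hold for every admissible strategy $\sigma$.
\begin{enumerate}
\item The encoding length of the LP and the time to construct it are polynomial in $n$ and $W$ for an LSP. For a sink parity game they are polynomial in $\Phi(n,d)$, and hence $n^{O(\log d)}$.
\item The LP is nondegenerate, its feasible region is bounded, and it has a settled $\sigma$-basis.
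\item At every settled $\sigma$-basis, the reduced cost of $x_e$ is positive, zero or negative according as $\gain_\sigma(e)$ is positive, zero or negative.
\item Suppose an improving $x_e$ enters at a settled $\sigma$-basis, and then improving auxiliary variables enter, in any order, for as long as there are any. This process ends at a settled $\sigma[e]$-basis.
\end{enumerate}
Consequently, the settled bases on any auxiliary-first simplex run from a $\sigma$-basis form a run of strategy improvement from $\sigma$, and every run of strategy improvement from $\sigma$ arises in this way.
\end{theorem}
\begin{proof}
We apply the classical perturbation method \cite{Charnes} to the auxiliary variables of \eqref{eq:LP} only. Let the integer $D$ bound the absolute values of all minors of $[A_1\ A_2\ b]$, and let $\eta=1/(D+2)$. The LP of the theorem is obtained by replacing $b$ with
\[
b+A_2(\eta,\eta^2,\eta^3,\dots)^T .
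\]
The value of a basic variable is a polynomial in $\eta$ whose constant term is its unperturbed value. After multiplication by $|\det B|$, the coefficients are integers of absolute value at most $D$. As $D\eta/(1-\eta)<1$, the value has the sign of the lowest nonzero coefficient. Hence every feasible basis of the perturbed LP is feasible for \eqref{eq:LP}. Its reduced costs are the same in both LPs.

\emph{Item 1.} The LP \eqref{eq:LP} has $O(N)$ rows and columns, and its entries have $O(N^2)$ bits. Hadamard's inequality provides a $D$ with $\log D$ polynomial in $N$. Now apply Lemmas~\ref{lem:lspcircuit} and~\ref{lem:paritycircuit}.

\emph{Item 2.} For nondegeneracy, we show that none of the above polynomials vanishes identically. For a basic variable $u_j$, the coefficient of $\eta^j$ is $1$. For a basic variable $x_e$, let $\lambda^T$ be its row of $B^{-1}$, and suppose that $\lambda^TA_2=0$. Every row other than a node row has its own slack variable, so $\lambda$ is supported on the node rows. Each node is the tail of a basic edge $e'$, and its entry in $\lambda$ is $1$ if $e'=e$ and $0$ otherwise. So the constant term is $\lambda^Tb=1$.

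The feasible region of \eqref{eq:LP} is nonempty and bounded, and boundedness does not depend on the right-hand side. Now delete the edge variables outside $\sigma$. The remaining LP has full row rank. It is feasible: take the point of Lemma~\ref{lem:tangent}(2) with $x=\one_\sigma$, and add $\eta^j$ to each $u_j$. An optimal basis of this LP is a settled $\sigma$-basis.

\emph{Item 3.} A settled $\sigma$-basis is also settled in \eqref{eq:LP}, and the node rows force $x=\one_\sigma$. So Lemma~\ref{lem:costs} applies.

\emph{Item 4.} Every pivot increases the objective, so the process ends at a settled basis $\B'$. Let $S$ be the set of edges whose variables lie in $\B'$. Then $S\subseteq\sigma\cup\{e\}$, and $S$ contains an edge out of each Maximizer node. Hence $S$ is one of $\sigma$, $\sigma\cup\{e\}$ and $\sigma[e]$. We cannot have $S=\sigma$, because the initial basis was already optimal on that face.

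Suppose $S=\sigma\cup\{e\}$, and let $e_0\in\sigma$ have the same tail as $e$. By Lemma~\ref{lem:switch}, the strategy $\tau=\sigma[e]$ is admissible and $s^\tau_{e_0}=-1$. Consider $\B'$ in the unperturbed LP. It is optimal among the feasible points with $x$ supported on $S$. Both parts of Lemma~\ref{lem:tangent}, applied to $\tau$, therefore give
\[
f(\tau)\le\obj(\B')\le f(\tau)-x_{e_0}.
\]
So its basic solution has $x_{e_0}=0$, which means $x=\one_\tau$. By Lemma~\ref{lem:costs}, the variable $x_{e_0}$ has reduced cost $-1$. This is impossible, since $x_{e_0}$ is basic. Hence $S=\sigma[e]$.

\emph{Conclusion.} Auxiliary pivots lead from any $\sigma$-basis to a settled $\sigma$-basis, since every node keeps a basic edge. There, by item~3, the simplex algorithm has the same choices as strategy improvement, and it stops exactly when strategy improvement does. By item~4, each choice leads to a settled basis of the switched strategy. Induction over the switches finishes the proof.
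\end{proof}

\subsection{Enforcing the order of pivots}
Bland's rule is auxiliary-first if the auxiliary variables get the lowest indices. For Dantzig's rule, which picks the largest reduced cost, we can enforce the priority by scaling. We can even prescribe which edge it picks.

\begin{corollary}\label{cor:dantzig}
Let $\Pi$ be an improvement rule that computes its choice in deterministic polynomial time from the game and the current valuation. Then the LP in Theorem~\ref{thm:main} can be chosen such that, from every $\sigma$-basis with $\sigma$ admissible, Dantzig's rule is auxiliary-first and makes exactly the switches of $\Pi$.
\end{corollary}
\begin{proof}
The marked gates encode $\val_\sigma$, so we can add marked gates $\operatorname{pick}(e)$ that indicate the choice of $\Pi$. Add a second copy of each $y_e$ to the objective and the constraints, with $\operatorname{pick}(e)$ in place of $\imp(e)$. As $z_e\ge0$, this copy is at most $K\zeta^\sigma_{\operatorname{pick}(e)}x_e+|\varepsilon_{\operatorname{pick}(e)}|$. So Lemma~\ref{lem:tangent} holds with $s_e^\sigma=2K$ for the chosen edge, and the later proofs are unchanged.

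Let $D'$ bound the minors of the integer constraint matrix with the objective row appended. At every basis, the nonzero reduced costs have absolute value in $[1/D',D']$. Multiply the column and the objective coefficient of every auxiliary variable by $2D'^2$. This multiplies their reduced costs by $2D'^2$ and leaves those of the edge variables unchanged. Dantzig's rule now prefers any improving auxiliary variable, and at a settled basis it takes the edge chosen by $\Pi$.
\end{proof}

\section{Direct formulations and their size}
We now show that neither of our two improvements is possible within the format of \cite{Maat}.

\begin{definition}
A \emph{direct formulation} of a game is a nondegenerate LP with a variable $x_e$ for each $e\in\emx$ and a set $Z$ of further variables, such that:
\begin{itemize}
\item the feasible bases are the sets $\{x_e:e\in\sigma\}\cup Z$ with $\sigma$ admissible;
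\item at such a basis, $x_e$ is improving if and only if $e$ is improving for $\sigma$.
\end{itemize}
\end{definition}

The main theorem of \cite{Maat} gives a direct formulation with $|Z|=1$ for every nondegenerate LSP.

Our examples are \emph{red-blue games}. They have two Maximizer nodes $v_1,v_2$, and each Minimizer node is red or blue. A red node $R$ lies on a path $v_1\to R\to\top$ of weight $\omega(R)$. A blue node $F$ lies on a path $v_2\to F\to v_1$ of weight $\alpha(F)$ and on a path $v_2\to F\to\top$ of weight $\beta(F)$. There are no other edges. The graph is acyclic, so every strategy is admissible, and we write a strategy as a pair $(R,F)$. Its valuation is $\omega(R)$ at $v_1$, and at $v_2$ it is
\begin{equation}\label{eq:value}
\min\{\alpha(F)+\omega(R),\ \beta(F)\}.
\end{equation}
We say that $R$ \emph{prefers} $F$ to $F'$ if \eqref{eq:value} is strictly larger for $F$ than for $F'$.

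\begin{lemma}\label{lem:vectors}
Suppose a red-blue game has a direct formulation of encoding length $L$. Then the red and blue nodes can be identified with vectors in $\mathbb{Q}^3$ of encoding length $O(L)$, such that for red $R,R'$ and blue $F,F'$:
\begin{enumerate}
\item $\det(R,F,F')>0$ if and only if $R$ prefers $F$ to $F'$;
\item $\det(R,R',F)>0$ if and only if $\omega(R)<\omega(R')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the tableau of one feasible basis, and delete the rows and columns of $Z$. For bases that contain $Z$, this changes neither the values nor the reduced costs of the edge variables. Two equations, with right-hand side $\bar b$, and the objective row remain. Identify each red or blue node with the column of the edge that enters it, writing the objective entry last. The entries are quotients of minors of the data, so they have length $O(L)$ \cite[Thm.~3.2]{Schrijver}.

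Let $[\cdot,\cdot]$ denote the determinant of the first two coordinates. For every pair $(R,F)$, the vector $\bar b$ is a combination of their constraint columns with positive coefficients. So $[R,F]$, $[R,\bar b]$ and $[\bar b,F]$ have the same sign, which therefore depends on neither $R$ nor $F$. After swapping the two equations if necessary, this sign is negative.

At the basis $(R,F)$, a column $C$ has reduced cost $\det(R,F,C)/[R,F]$. So $C$ is improving if and only if $\det(R,C,F)>0$. Taking $C$ blue gives item~1, and taking $C$ red gives item~2.
\end{proof}

\begin{theorem}\label{thm:ties}
There is an acyclic LSP on eight nodes that has no direct formulation.
\end{theorem}
\begin{proof}
Take red nodes $R_0,R_1,R_2$ with $\omega(R_i)=i$. Take blue nodes $F,F'$ with $\alpha(F)=0$ and $\beta(F)=\alpha(F')=\beta(F')=1$. Then $R_1$ and $R_2$ prefer neither blue node, so Lemma~\ref{lem:vectors} would give $\det(R_1,F,F')=\det(R_2,F,F')=0$. Since $\det(R_1,R_2,F)>0$, the vector $F'$ is a multiple of $F$. But $R_0$ prefers $F'$ to $F$, which requires $\det(R_0,F',F)>0$.
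\end{proof}

For the bound on the encoding length, fix $j\ge1$ and let $k$ range over $0,\dots,2j+1$. The sink parity game $\mathcal{G}_j$ has the blue nodes $O,I,J,C_k,P_k,Q_k$ and the red nodes $R^-,R^0,R^+,R_k^-,R_k^+$. It has $n=10j+19$ nodes in total.

All its edges get distinct priorities, and the edges leaving $v_1$ and $v_2$ get the lowest ones. Each of the weights $\alpha,\beta,\omega$ is then dominated by its own Minimizer edge. We choose the priorities of these edges so that all quantities in the following list are positive, and so that the priorities increase from each group to the next:
\begin{gather*}
\{\omega(R^0)\}\ll\{\alpha(I),\beta(J)\}\ll\mathcal{L}_0\ll\mathcal{L}_1\ll\dots\ll\mathcal{L}_{2j+1}\ll\{\beta(I),\alpha(J)\}\\
\ll\{\alpha(O),\beta(O)\}\ll\{\beta(P_k),\alpha(Q_k):\text{all }k\}\ll\{\omega(R^+),-\omega(R^-)\}.
\end{gather*}
Here $\mathcal{L}_k$ stands for the three groups
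\[
\{\alpha(C_k),\beta(C_k)\}\ll\{\alpha(P_k),\beta(Q_k)\}\ll\{\omega(R_k^+),-\omega(R_k^-)\}.
\]
The game is acyclic and distinct paths have distinct weights, so it is nondegenerate. From \eqref{eq:value} we read off the following preferences, for $k\le2j$.
\begin{itemize}
\item[(a)] $R^-$ prefers the node with the larger $\alpha$, and $R^+$ the node with the larger $\beta$.
\item[(b)] $R^0$ prefers $C_{k+1}$ to both $P_k$ and $Q_k$.
\item[(c)] $R_k^+$ prefers $C_{k+1}$ to $P_k$, and $I$ to $Q_k$.
\item[(d)] $R_k^-$ prefers $C_{k+1}$ to $Q_k$, and $J$ to $P_k$.
\end{itemize}
In (c), the values of $P_k$ and $I$ are dominated by $\omega(R_k^+)$, which is far above the value $\beta(Q_k)$ of $Q_k$ and far below that of $C_{k+1}$. Statement (d) is symmetric to (c) once $\omega(R_k^-)$ is subtracted from \eqref{eq:value}.

Now fix a direct formulation of $\mathcal{G}_j$, with vectors as in Lemma~\ref{lem:vectors}. Linear maps of positive determinant preserve the signs in that lemma, and so do positive rescalings of the vectors. As $\det(R^-,R^+,O)>0$, we may assume that
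\[
R^-=(0,1,0),\qquad R^+=(-1,0,0),\qquad O=(0,0,1).
\]
The last coordinate of a blue vector $F$ is then $\det(R^-,R^+,F)>0$, so we may rescale it to $F=(\gamma(F),\delta(F),1)$. Writing a red vector as $R=(-q,p,s)$, we have
\begin{equation}\label{eq:det}
\det(R,F,F')=\bigl(p-s\delta(F)\bigr)\gamma(F')+\bigl(q+s\gamma(F)\bigr)\delta(F')-p\gamma(F)-q\delta(F).
\end{equation}
By (a), $\gamma$ decreases as $\alpha$ increases, and $\delta$ decreases as $\beta$ increases. After rescaling the first two coordinates and the vectors $R^\pm$, we get, for all $k$,
\begin{equation}\label{eq:order}
\begin{aligned}
1&=\gamma(I)>\gamma(C_k)>\gamma(P_k)>\gamma(J)>0>\gamma(Q_k),\\
1&=\delta(J)>\delta(C_k)>\delta(Q_k)>\delta(I)>0>\delta(P_k).
\end{aligned}
\end{equation}
For red $R\ne R^\pm$ and blue $F$, Lemma~\ref{lem:vectors}(2) gives
\begin{equation}\label{eq:pos}
\begin{aligned}
q+s\gamma(F)&=\det(R^-,R,F)>0,\\
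p-s\delta(F)&=\det(R,R^+,F)>0 .
\end{aligned}
\end{equation}
Taking $F=O,I,J$ shows that $p,q>0$ and $-q<s<p$.

Let $m_k=\max\{\gamma(C_k),\delta(C_k)\}$, so that $0<m_k<1$. We first show that these numbers are roughly squared in each step, once they are small.

\begin{lemma}\label{lem:square}
For $k\le2j$ we have $m_{k+1}<\bigl(m_k/(1-m_k)\bigr)^2$.
\end{lemma}
\begin{proof}
Put $\mu=m_k/(1-m_k)$. Let $R=(-q,p,s)$ be a red node other than $R^\pm$, and let $F$ be blue with $\gamma(F),\delta(F)>0$. Suppose $R$ prefers $F$ to $P_k$. In \eqref{eq:det} with $F'=P_k$, the second and third terms are negative. Using $-s<q$, we get
\[
0<\bigl(p+q\delta(F)\bigr)\gamma(P_k)-q\delta(F).
\]
As $\gamma(P_k)<m_k$, this implies $q\delta(F)<p\mu$. Symmetrically, using $s<p$, if $R$ prefers $F$ to $Q_k$ then $p\gamma(F)<q\mu$.

For $R=R_k^+$, statement (c) gives $q\delta(C_{k+1})<p\mu$ and $p<q\mu$, so $\delta(C_{k+1})<\mu^2$. For $R=R_k^-$, statement (d) gives $p\gamma(C_{k+1})<q\mu$ and $q<p\mu$, so $\gamma(C_{k+1})<\mu^2$.
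\end{proof}

The node $R^0$ gets the squaring started, unless its own coordinates are already long.

\begin{lemma}\label{lem:halve}
Let $R^0=(-q,p,s)$ and $\ell=\max\{|\ln(1+s/q)|,\ |\ln(1-s/p)|\}$. Then $m_{j+1}<2^{-j}(1+\ell)$.
\end{lemma}
\begin{proof}
Define
\[
X(\gamma)=\int_0^\gamma\frac{d\xi}{q+s\xi},\qquad Y(\delta)=\int_0^\delta\frac{d\xi}{p-s\xi}.
\]
By \eqref{eq:pos}, these functions are defined and increasing on the range of the blue coordinates. Put $h(F)=X(\gamma(F))+Y(\delta(F))$. Then $h(F')-h(F)$ has the sign of $\det(R^0,F,F')$. Indeed, for $s=0$ it equals this determinant divided by $pq$. For $s\ne0$ it equals
\[
\frac1s\ln\frac{(q+s\gamma(F'))(p-s\delta(F))}{(q+s\gamma(F))(p-s\delta(F'))},
\]
and the numerator minus the denominator is $s\det(R^0,F,F')$.

By (b) and \eqref{eq:order}, we have
\[
h(C_{k+1})<h(P_k)<X(\gamma(C_k)),\qquad h(C_{k+1})<h(Q_k)<Y(\delta(C_k)).
\]
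Hence $h(C_{k+1})<h(C_k)/2$ and $h(C_1)<\min\{X(1),Y(1)\}$. For $\gamma=\gamma(C_{j+1})$, it follows that $X(\gamma)<h(C_{j+1})<2^{-j}X(1)$.

If $s\ge0$, then $X$ is concave, so $X(\gamma)\ge\gamma X(1)$ and $\gamma<2^{-j}$. If $s<0$, write $1+s/q=e^{-\lambda}$ with $0<\lambda\le\ell$. Then
\[
\gamma\le qX(\gamma)<2^{-j}qX(1)=2^{-j}\frac{\lambda}{1-e^{-\lambda}}\le2^{-j}(1+\lambda).
\]
The same argument with $(p,-s)$ in place of $(q,s)$ bounds $\delta(C_{j+1})$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every direct formulation of the nondegenerate sink parity game $\mathcal{G}_j$ has encoding length $\Omega(2^j)=\Omega(2^{n/10})$.
\end{theorem}
\begin{proof}
Let $L$ be the encoding length. The positive rationals $1+s/q$, $1-s/p$ and $m_{2j+1}$ arise from the vectors of Lemma~\ref{lem:vectors} by a constant number of arithmetic operations. So they have $O(L)$ bits, and their logarithms have absolute value $O(L)$. If $1+\ell>2^{j-3}$, we are done.

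Otherwise $m_{j+1}<1/8$ by Lemma~\ref{lem:halve}. Whenever $m_k\le1/2$, Lemma~\ref{lem:square} gives $4m_{k+1}<(4m_k)^2$. Applying this $j$ times yields $4m_{2j+1}<2^{-2^j}$, and again $L=\Omega(2^j)$.
\end{proof}

\section{Discussion and future work}
For sink parity games, a direct formulation may need $2^{\Omega(n)}$ bits. With auxiliary variables, $n^{O(\log n)}$ bits suffice, since the priorities can be renumbered so that $d=O(n^2)$. A run of strategy improvement with $2^{n^{\Omega(1)}}$ switches thus becomes a simplex run whose length is superpolynomial in the encoding length of the LP. This is the kind of conclusion that the coefficients in \cite{Maat} prevented.

Theorem~\ref{thm:main} only concerns auxiliary-first runs, and we have not bounded the number of auxiliary pivots per switch. Extra pivots do no harm in a lower bound. However, rules such as random-edge are not auxiliary-first, and for them the direct formulation remains the applicable tool.

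For LSPs with weights in binary, our bound is only pseudo-polynomial. The proof uses nothing about the game beyond Lemma~\ref{lem:switch} and a valuation circuit. It would therefore give a quasi-polynomial LP if valuation circuits of size quasi-polynomial in $n$ and $\log W$ could be built, which we leave open. Finally, the games $\mathcal{G}_j$ have two Maximizer nodes of large outdegree. We do not know whether an exponential lower bound also holds when all outdegrees are at most two.

\begin{thebibliography}{99}
\bibitem{APR} I.~Adler, C.~Papadimitriou and A.~Rubinstein. On simplex pivoting rules and complexity theory. IPCO 2014.
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig. Combinatorial simplex algorithms can solve mean payoff games. \emph{SIAM J. Optim.} 24(4), 2014.
\bibitem{ABTW} D.~Avis, D.~Bremner, H.~R.~Tiwary and O.~Watanabe. Polynomial size linear programs for problems in P. \emph{Discrete Appl. Math.} 265, 2019.
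\bibitem{AF} D.~Avis and O.~Friedmann. An exponential lower bound for Cunningham's rule. \emph{Math. Program.} 161, 2017.
\bibitem{BV} H.~Bj\"orklund and S.~Vorobyov. A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games. \emph{Discrete Appl. Math.} 155(2), 2007.
\bibitem{BLS} M.~Bodirsky, G.~Loho and M.~Skomra. Reducing stochastic games to semidefinite programming. arXiv:2411.09646.
\bibitem{BC} M.~Boja\'nczyk and W.~Czerwi\'nski. \emph{An Automata Toolbox}. Lecture notes, 2018.
\bibitem{CJKLS} C.~S.~Calude, S.~Jain, B.~Khoussainov, W.~Li and F.~Stephan. Deciding parity games in quasipolynomial time. STOC 2017.
\bibitem{Charnes} A.~Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica} 20(2), 1952.
\bibitem{Comin} C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.
\bibitem{CDFJLP} W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c and P.~Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. SODA 2019. arXiv:1807.10546.
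\bibitem{DFH} Y.~Disser, O.~Friedmann and A.~V.~Hopp. An exponential lower bound for Zadeh's pivot rule. \emph{Math. Program.} 199, 2023.
\bibitem{DLMM} Y.~Disser, G.~Loho, M.~Maat and N.~Mosis. Lower bounds for ranking-based pivot rules. STACS 2026. arXiv:2512.16684.
\bibitem{FS} J.~Fearnley and R.~Savani. The complexity of the simplex method. STOC 2015.
\bibitem{FGT} S.~Felsner, B.~G\"artner and F.~Tschirschnitz. Grid orientations, $(d,d+2)$-polytopes, and arrangements of pseudolines. \emph{Discrete Comput. Geom.} 34, 2005.
\bibitem{FHZ} O.~Friedmann, T.~D.~Hansen and U.~Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. STOC 2011.
\bibitem{GPS} J.~E.~Goodman, R.~Pollack and B.~Sturmfels. Coordinate representation of order types requires exponential storage. STOC 1989.
\bibitem{Hrubes} P.~Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity} 29, 2020.
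\bibitem{JL} M.~Jurdzi\'nski and R.~Lazi\'c. Succinct progress measures for solving parity games. LICS 2017.
\bibitem{KL} Z.~K.~Koh and G.~Loho. Beyond value iteration for parity games: Strategy iteration with universal trees. arXiv:2108.13338.
\bibitem{Maat} M.~Maat. Connecting strategy improvement, the simplex algorithm and lopsidedness. arXiv preprint, first version September 2025.
\bibitem{McC} G.~P.~McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10, 1976.
\bibitem{OP} M.~de Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory} 11(4), 2019.
\bibitem{OpenAI} OpenAI. Strongly polynomial linear programming. Preprint, github.com/openai/math, November 2026.
\bibitem{Schewe} S.~Schewe. From parity and payoff games to linear programming. MFCS 2009.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
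\bibitem{VJ} J.~V\"oge and M.~Jurdzi\'nski. A discrete strategy improvement algorithm for solving parity games. CAV 2000.
\bibitem{ZY} H.~Zhong and Y.~Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.
\end{thebibliography}

\end{document}
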